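# Identification Limits for Learning Agents in Sponsored Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a bidder's value can be inferred in the generalized second price auction when all we know about his behavior is that he has no regret. Nekipelov, Syrgkanis and Tardos showed how to estimate the set of values that rationalize such a bidder's bids. We find how wide this set can be. Let $\rho<1$ be the largest ratio between the click rates of consecutive positions, and let $\kappa=1/(1-\rho)$. Suppose the bidder has no regret and his average click probability is strictly increasing in his bid. Then any two values that rationalize his bids with zero regret differ by a factor less than $\kappa^2$, and a simple estimator is within a factor $\kappa$ of the truth. Both constants are optimal. We construct a stationary two-bidder market in which suitable no-regret algorithms produce identical bids for all values in a range whose ratio is arbitrarily close to $\kappa^2$. The customary smallest-regret estimate has worst-case error $\kappa^2$. In a market with one change of regime, it overestimates by a factor of nearly $\kappa$ whenever the regret before the change is small, whatever algorithm the bidder uses.

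**Keywords:** identification, no-regret learning, sponsored search, lower bounds

## 1. Introduction

Inference from auction data rests on an assumption that links bids to values. In sponsored search with noisy quality scores, the assumption that a bidder best responds is strong enough to determine his value, through a first-order condition [Athey and Nekipelov 2010]. It is a demanding assumption for advertisers whose bids never settle.

Nekipelov, Syrgkanis and Tardos [2015], henceforth NST, proposed to assume only that a bidder does about as well as his best fixed bid in hindsight. This leads to the *rationalizable set* of pairs (value, regret) that are consistent with the data. They showed that the set is convex and bounded the error of estimating it from a sample of auctions. As a point prediction, they used the value with the smallest regret.

An accurate estimate of the set need not be an accurate estimate of the value. A bidder whose bids move with the market can do strictly better than every fixed bid, and then a whole interval of values explains his play with no regret. This case occurs in practice: NST report a non-positive smallest regret for about 30% of their listings. How long can the interval be? Could another method, using the entire history of play, see inside it?

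**Our contribution.** We answer both questions exactly for the generalized second price auction (GSP). The answers depend on the position coefficients $\alpha_1>\alpha_2>\cdots$ only through

$$
\kappa=\max_j\frac{\alpha_j}{\alpha_j-\alpha_{j+1}} .
$$

Our general upper bounds assume that the bidder's average click probability is strictly increasing in his bid. Errors are multiplicative.

First, we show that two values with no regret on the same data differ by a factor less than $\kappa^2$, however the rivals, scores and reserves change over time (Corollary 4.2). It is elementary that a bidder with value $v$ gains nothing by bidding outside $[v/\kappa,v]$. But a no-regret bidder may bid outside this range in every period, so the bound does not follow from that observation. For first price auctions no such bound holds.

Second, we show that $\kappa^2$ is tight for every vector of position coefficients (Theorem 4.3). The market has two symmetric bidders and a fixed distribution of scores and reserves, and it meets NST's assumptions of continuity and increasing incremental cost. One cycle of bids gives both bidders negative regret at every value in a range of ratio nearly $\kappa^2$. The tight constant drops to $\kappa$ if bidders never bid above their values. It is also $\kappa$ if the click and cost curves are power functions (Theorem 4.4), and there it is attained by a bidder who best responds in every period.

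Third, we find the best accuracy that the no-regret assumption can guarantee. A horizontal chord of the rationalizable set gives an estimate with error at most $\kappa$, as soon as regret and sampling error fall below an explicit threshold (Theorem 5.1). No estimator has a better guarantee over all no-regret algorithms, even with unlimited data and full knowledge of the market (Theorem 5.2). Without overbidding, the optimal error at zero regret is $\sqrt\kappa$.

Finally, we analyze the smallest-regret prediction. At zero regret its worst-case error is $\kappa^2$, the square of the optimum (Theorem 6.1). The lower bounds so far use specially designed play, but a large error does not require it. In a market that changes once, the prediction is too high by a factor of nearly $\kappa$ for every bidder who has small regret before the change (Theorem 6.2).

For a sense of scale, if each position receives 75% of the clicks of the one above it, then $\kappa=4$. The same bids can then be consistent with values that differ by a factor of almost 16.

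**Further Related Work.** The closest work is NST. Nisan and Noti [2017a] tested the smallest-regret prediction on human subjects and found it about as accurate as equilibrium methods, with errors far below our worst case. None of their GSP subjects had negative regret. Nisan and Noti [2017b] proposed a smoothed variant, which Noti and Syrgkanis [2021] used to predict bids. Hartline [2026] surveys the approach. To our knowledge, no earlier work gives a worst-case bound on the width of the rationalizable set in GSP, or on the distance from these predictions to the true value.

Bounds from weak behavioral assumptions are studied by Haile and Tamer [2003] and Aradillas-Lopez and Tamer [2008]. Lomys and Magnolfi [2024] develop set inference under no regret in general games, and Barbara et al. [2026] give optimal rates for estimating the payoffs compatible with an observed equilibrium. Abdel Sadek et al. [2026] show, in a general decision problem, that a no-regret learner need reveal nothing beyond its preferred actions. Alaei et al. [2019] predict a low-regret agent's actions, and Zhang et al. [2025] recover utilities by paying the agents. Our analyst only observes.

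Several of our tools are borrowed. The incremental cost per click is due to Varian [2007]. Adding a few no-regret inequalities and checking the sum pointwise is the pattern of smoothness arguments [Roughgarden 2015]. That correlated play can beat every fixed action goes back to Moulin and Vial [1978]. Turning a prescribed sequence of play into a no-regret algorithm is a standard device; see Monnot and Piliouras [2017]. Hartline, Wang and Zhang [2026] use a two-phase environment to force negative regret, for a different purpose.

## 2. No-Regret Learning and Value Identification

Fix one bidder, with a constant value per click $v>0$. He bids $b^t\ge0$ in periods $t=1,\dots,T$. Let $P^t(b)$ and $C^t(b)$ be his click probability and expected payment in period $t$ had he bid $b$, with the other bids unchanged. His utility is $vP^t(b)-C^t(b)$.

Let $P$ and $C$ be the averages of these curves over $t$. Let $P^0$ and $C^0$ be the averages of $P^t(b^t)$ and $C^t(b^t)$. Write $\Delta P=P-P^0$ and $\Delta C=C-C^0$. The average regret at value $v$ is

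$$
R(v)=\sup_{b\ge0}\big(v\,\Delta P(b)-\Delta C(b)\big).
$$

The function $R$ is convex, and NST's rationalizable set is $\mathcal{NR}=\{(v,\epsilon):R(v)\le\epsilon\}$.

**Definition 2.1 (Identified set).** The *identified set* is the interval $V_0=\{v>0:R(v)\le0\}$. The *error* of an estimate $\hat v$ of $v$ is $\max\{\hat v/v,\ v/\hat v\}$.

**Assumption 1.** The function $P$ is strictly increasing.

*Remark.* Some such assumption is necessary. A bidder who always holds the top position, and could not gain clicks by raising his bid, may have an arbitrarily large value. NST's assumption on incremental costs presupposes Assumption 1 on their bid interval. To compare values up to $w$, we use it only on $(0,w]$.

Our main examples satisfy a stronger condition.

**Definition 2.2 (Regular play).** The play is *regular* if all $P^t$ and $C^t$ are continuous, Assumption 1 holds, and $dC=\phi\,dP$ for a continuous, strictly increasing function $\phi$.

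Under regular play, the incremental cost per click between two bids is an average of $\phi$ between them. Hence NST's Assumptions 1 and 2 hold on every compact bid interval. For $v$ in the range of $\phi$, the best fixed bid is $\phi^{-1}(v)$.

## 3. Sponsored Search Auctions Model

There are $m\ge2$ positions with coefficients $1\ge\alpha_1>\dots>\alpha_m>\alpha_{m+1}=0$. Thus $\kappa>1$. An auction specifies the eligible bidders, their scores $s_i>0$, their click factors $\gamma_i\in(0,1]$, and reserves $\infty\ge r_1\ge\dots\ge r_m\ge0$. This covers a general reserve together with a higher mainline reserve for the top positions.

Bidders are ordered by rank score $s_ib_i$, with ties broken by index. Each in turn takes the best vacant position whose reserve his rank score meets. In position $j$, bidder $i$ is clicked with probability $\alpha_j\gamma_i$. He pays per click the infimum of the bids that would give him that position. As in NST, a period is a batch of auctions drawn from a distribution $D^t$, and $P^t,C^t$ are expectations over $D^t$.

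It is convenient to view an auction as a list of *offers*. An offer has a size, a threshold $z$ and a cost $c$. A bid above $z$ takes the offer and a bid below $z$ does not. Taking it adds its size to the click probability, at a price of $c$ per click.

**Lemma 3.1.** *For a given bidder and given rival bids, every auction is equivalent to a finite list of offers, each satisfying $z\le c\le\kappa z$.*

*Proof.* The bidder's position weakly improves with his bid. Let $j_1>j_2>\cdots$ be the positions he passes through as his bid rises from zero, and let $z_1\le z_2\le\cdots$ be their prices. Put $j_0=m+1$ and $z_0=0$. Offer $l$ is taken when he obtains position $j_l$ or better. It has threshold $z_l$, size $\gamma_i(\alpha_{j_l}-\alpha_{j_{l-1}})$ and cost

$$
c_l=\frac{\alpha_{j_l}z_l-\alpha_{j_{l-1}}z_{l-1}}{\alpha_{j_l}-\alpha_{j_{l-1}}}.
$$

Clicks and payments telescope to the correct totals. Since $z_{l-1}\le z_l$, we have $c_l\ge z_l$. Since $z_{l-1}\ge0$ and $\alpha_{j_{l-1}}\le\alpha_{j_l+1}$, we have $c_l\le\kappa z_l$. ∎

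Let $\mu$ be the measure on offers obtained by choosing a uniform period $t$, drawing an auction from $D^t$, and weighting each offer by its size. On $(0,\infty)$, the marginal of the threshold under $\mu$ is $dP$. Let $\chi_b$ indicate that the fixed bid $b$ takes an offer, and let $\chi$ indicate that the actual bid took it. Then $\chi_b$ is nondecreasing in $b$, and

$$
v\,\Delta P(b)-\Delta C(b)=\int(v-c)(\chi_b-\chi)\,d\mu. \tag{1}
$$

**Two extreme auctions.** Our examples use the two auctions that make Lemma 3.1 tight. Let $j<m$ attain the maximum defining $\kappa$, and let $d=\alpha_j-\alpha_{j+1}=\alpha_j/\kappa$. Positions above $j$ are closed by a prohibitive mainline reserve. For two positions, or for geometric coefficients, we can take $j=1$ and nothing is closed. Click factors are 1 unless stated otherwise.

- In a *solo auction*, only our bidder is eligible. His score is 1 and the reserve is $z$. There is one offer, with size $\alpha_j$, threshold $z$ and cost $z$.
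- In a *duel*, the reserve is zero and there is one rival. The rival bids $x>0$ and has $Z$ times our bidder's score. Position $j+1$ is free and every bid secures it. The remaining offer has size $d$, threshold $z=xZ$ and cost $\kappa z$.

## 4. Width of the Rationalizable Set for Sponsored Search Auctions

### 4.1 The Upper Bound

For $0<v<u$, define

$$
\Gamma(v,u)=\int_{(v,u)}\min\{z-v,\ u-z\}\,dP(z).
$$

This quantity is always nonnegative, and it is positive under Assumption 1.

**Theorem 4.1.** *For every sequence of play, every $v>0$ and every $q\ge\kappa$,*

$$
R(v)+\frac1q\,R(q^2v)\ \ge\ \Gamma(v,qv).
$$

*Proof.* Let $u=qv$. We let the low value $v$ deviate to the bid $v$, and the high value $qu$ deviate to the bid $u$. By (1), the left side is at least $\int J\,d\mu$, where

$$
J=(v-c)(\chi_v-\chi)+(u-c/q)(\chi_u-\chi).
$$

By Lemma 3.1, $z\le c\le qz$. Note also that $v+u=(1+1/q)u$. There are three cases.

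If $\chi_v=\chi_u=1$, then $z\le v$ and so $c\le u$. Hence $J=(1+1/q)(u-c)(1-\chi)\ge0$.

If $\chi_v=\chi_u=0$, then $c\ge z\ge u$. Hence $J=(1+1/q)(c-u)\chi\ge0$.

If $\chi_v=0$ and $\chi_u=1$, then $v\le z\le u$. When $\chi=1$ we have $J=c-v\ge z-v$. When $\chi=0$ we have $J=u-c/q\ge u-z$.

Every offer with $v<z<u$ falls in the last case, so integrating proves the claim. ∎

**Corollary 4.2.** *Under Assumption 1:*

1. *Any $v,w\in V_0$ satisfy $w<\kappa^2v$.*
2. *Any $w\in V_0$ satisfies $w\le\kappa\,b_{\max}$, where $b_{\max}=\max_tb^t$. In particular, if no bid exceeds $\beta v$, then $w\le\beta\kappa v$.*

*Proof.* If $w\ge\kappa^2v$, Theorem 4.1 with $q=\sqrt{w/v}$ gives $0\ge\Gamma(v,qv)>0$, a contradiction.

For the second part, suppose $w/\kappa>b_{\max}$. The bid $w/\kappa$ takes every offer that was actually taken, and each offer it takes has $c\le\kappa z\le w$. By (1),

$$
R(w)\ge\int_{(b_{\max},\,w/\kappa)}(w-\kappa z)\,dP(z)>0 . \qquad ∎
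$$

*Remark.* Even without Assumption 1, two values with strictly negative regret differ by a factor less than $\kappa^2$. This depends on the payment rule. Consider a first price auction for one item, where the rival bid alternates between 1 and 2. A bidder who answers with 1.1 and 2.1 has negative regret at every value above 2.2.

### 4.2 A Matching Market

We begin with the idea. Let $\kappa=2$, and suppose a bidder met the following offers, each in a different period.

| Threshold | Cost | Relative size | Taken |
|---|---|---|---|
| 0.90 | 1.80 | 1 | no |
| 0.95 | 0.95 | 20 | yes |
| 1.70 | 3.40 | 20 | no |
| 1.75 | 1.75 | 1 | yes |

A fixed bid takes an initial segment of the rows. For every value in $[1,3]$, the best segment is the first two rows. It yields as many clicks as the bidder obtained, at a higher cost. So all these values have negative regret.

The next theorem produces this pattern for both bidders of a stationary market, under regular play. All variation over time comes from the bids.

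**Theorem 4.3.** *Fix any position coefficients, any $\beta\in[1,\kappa]$ and any $H\in(1,\beta\kappa)$. There are a symmetric distribution $D$ over two-bidder auctions and a cycle of bids $x^1,\dots,x^L\in(0,\beta]$ with the following property. If $D^t=D$ and both bidders bid $x^t$ in period $t$, for $t=1,\dots,L$, then for each bidder the play is regular, $R$ is negative on $[1,H]$, and $R$ is strictly increasing on $[1,\infty)$.*

*Proof.* We first choose the cycle and the duels. We then add exactly the solo auctions needed to obtain a prescribed incremental cost curve $\phi$.

*Parameters.* Choose $H/\kappa<a_2<a_2'<\beta$ with $a_2'<\kappa a_2$. Then $a_2'/\kappa<\min\{1,a_2\}$, so we can choose $a_1<a_1'$ strictly between these two numbers. The intervals $I_1=[a_1,a_1']$ and $I_2=[a_2,a_2']$ are disjoint, and

$$
a_1'<1,\qquad H<\kappa a_2,\qquad a_2'<\kappa a_1. \tag{2}
$$

Put $a_0=a_1/(2\kappa)$ and $S=\beta/a_0>1$. By (2), we can fix $\delta<1$, the reciprocal of an integer, so small that

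$$
\frac{1+\delta\kappa}{1+\delta}\,a_1'<1,\qquad
\frac{\kappa+\delta}{1+\delta}\,a_2>H,\qquad
4\delta H<\kappa a_1-a_2'. \tag{3}
$$

*The cycle.* Let $L=\delta^{-3}$. The cycle contains the bid $a_1/S$ with frequency $\delta^3$, the bid $a_2/S$ with frequency $\delta^2$, and otherwise the bid $\beta$. The two low bids are below $a_0$, and their total frequency is $f=\delta^2+\delta^3$.

*The duels.* Let $S'=S\min\{a_1'/a_1,\ a_2'/a_2\}$. Fix a continuous density for the score ratio $Z$ that is invariant in law under $Z\mapsto1/Z$ and puts mass $1/2$ on each of $[S,S']$ and $[1/S',1/S]$. Mix it with the standard lognormal law, giving the latter a weight $\zeta$ to be chosen last. By the invariance, the two bidders face the same distribution of offers.

Let $h$ be the density of the threshold $xZ$, where $x$ is drawn uniformly from the cycle. For $\zeta>0$, it is continuous and positive on $(0,\infty)$.

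*The cost curve.* Set

$$
\phi(z)=
\begin{cases}
\kappa z, & z\le a_0\ \text{ or }\ z\ge\beta,\\[2pt]
\dfrac{1+\delta\kappa}{1+\delta}\,z, & z\in I_1,\\[8pt]
\dfrac{\kappa+\delta}{1+\delta}\,z, & z\in I_2,
\end{cases}
$$

and interpolate linearly across the three gaps. We have $\phi(a_0)=a_1/2<\phi(a_1)$, $\phi(a_1')<1<\phi(a_2)$ and $\phi(a_2')<\kappa\beta$. So $\phi$ is strictly increasing. The inequalities $z<\phi(z)\le\kappa z$ are preserved by linear interpolation, so they hold for all $z>0$. Define

$$
\omega(z)=\frac{\kappa z-\phi(z)}{\phi(z)-z}.
$$

This function is continuous, bounded, nonnegative and independent of $\zeta$. It vanishes outside $(a_0,\beta)$, equals $1/\delta$ on $I_1$, and equals $\delta$ on $I_2$.

*The market.* Let $W=\int\omega h$ and $p=1/(1+2W/\kappa)$. Under $D$, the auction is a duel with probability $p$. For each of the two bidders, it is a solo auction for that bidder with probability $pW/\kappa$, with reserve drawn from the density $\omega h/W$. Averaging over the cycle and using $\alpha_j=\kappa d$, we get

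$$
P'(z)=pd\,(1+\omega(z))\,h(z),\qquad
C'(z)=pd\,(\kappa+\omega(z))\,z\,h(z)=\phi(z)P'(z).
$$

The curves of each period are continuous, so the play is regular for every $\zeta>0$. By (3), the best fixed bid $\phi^{-1}(v)$ lies in $[a_1',a_2]$ for all $v\in[1,H]$.

*The regret.* It remains to find $\zeta>0$ such that

$$
\Delta P(b)>0\quad\text{and}\quad H\,\Delta P(b)-\Delta C(b)<0\qquad\text{for all }b\in[a_1',a_2]. \tag{4}
$$

Indeed, (4) makes $R$ negative on $[1,H]$. It also gives the convex function $R$ the positive subgradient $\Delta P(\phi^{-1}(1))$ at 1, so that $R$ is strictly increasing on $[1,\infty)$.

After division by $pd$, both expressions in (4) are linear in the law of $Z$. They are therefore affine in $\zeta$, with coefficients bounded uniformly in $b$. So it suffices to prove (4) at $\zeta=0$ with a margin independent of $b$.

At $\zeta=0$, the density $h$ has mass $\delta^3/2$ on $I_1$, mass $\delta^2/2$ on $I_2$, and no other mass in $(a_0,\beta)$. Since the two bidders bid equally, the cycle takes a duel offer exactly when $Z\le1/S$. Such offers have thresholds at most $a_0$, so $b$ takes them too. The cycle takes a solo offer exactly when the current bid is $\beta$.

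Thus $b$ and the cycle differ on three groups of offers. In units of $pd\,\delta^3/2$, these are:

1. Duel offers in $I_1$, taken only by $b$. Their total size is $1$ and each costs at least $\kappa a_1$.
2. Solo offers in $I_2$ in the periods with bid $\beta$, taken only by the cycle. Their total size is $1-f$ and each costs at most $a_2'$.
3. Solo offers in $I_1$ in the periods with a low bid, taken only by $b$. Their total size is $f/\delta$.

In these units,

$$
\Delta P(b)=f+f/\delta=\delta(1+\delta)^2\in(0,4\delta),\qquad \Delta C(b)\ge\kappa a_1-a_2'.
$$

The last inequality of (3) now gives (4), with a uniform margin. ∎

*Remark.* The case $\beta=\kappa$ shows that the constant $\kappa^2$ in Corollary 4.2 is tight, and the general case shows that $\beta\kappa$ is tight for all $\beta\in[1,\kappa]$. For $n>2$ bidders, let a uniformly random pair play the two roles in each auction.

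The market itself is no obstacle to identification. Against any positive rival bid, $P^t$ has a positive continuous derivative on $(0,\infty)$. A single best response $b$ would therefore reveal $v=(C^t)'(b)/(P^t)'(b)$. The whole loss comes from replacing best response with no regret.

### 4.3 Isoelastic Markets

The market above has few offers between $I_1$ and $I_2$. We now show that a factor $\kappa$ of ambiguity remains even when thresholds are uniformly distributed.

Call the play *isoelastic* on $[0,\bar b]$, with exponent $\nu>0$, if all actual bids lie in this interval and, on this interval,

$$
P^t(b)=P^t(0)+g_t\,b^\nu,\qquad C^t(b)=\frac{\nu}{\nu+1}\,g_tk_t\,b^{\nu+1},\qquad g_t>0 .
$$

The incremental cost at $b$ is $k_tb$, so Lemma 3.1 forces $k_t\in[1,\kappa]$.

**Theorem 4.4.** *Under isoelastic play, any two values in $V_0\cap(0,\bar b]$ differ by a factor of at most $\kappa$. For every exponent, this factor is attained in an example where the bidder best responds in every period.*

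*Proof.* Let $\mathbb E$ average over periods with weights proportional to $g_t$. Put

$$
\bar k=\mathbb E[k_t],\qquad M=\bar k^\nu\,\mathbb E[k_t^{-\nu}],\qquad y=\mathbb E[(b^t)^\nu],
$$

and define $s\ge0$ by $y=s^\nu\,\mathbb E[k_t^{-\nu}]$.

The function $b\mapsto sb^\nu-\frac{\nu}{\nu+1}kb^{\nu+1}$ has maximum $s^{\nu+1}k^{-\nu}/(\nu+1)$, attained at $b=s/k$. Averaging this bound over periods gives $\mathbb E[k_t(b^t)^{\nu+1}]\ge sy$, with equality if $b^t=s/k_t$ for all $t$.

Let $0<v\le\bar b$. Bids above $v$ only add offers with $c\ge v$, so the best fixed bid is $v/\bar k$. Writing $\bar g$ for the plain average of the $g_t$, we obtain

$$
\frac{R(v)}{\bar g}\ \ge\ \frac{v^{\nu+1}}{(\nu+1)\bar k^\nu}-vy+\frac{\nu}{\nu+1}\,sy
=\frac{v^{\nu+1}}{(\nu+1)\bar k^\nu}\Big(1-M\psi(s/v)\Big), \tag{5}
$$

where $\psi(x)=(\nu+1)x^\nu-\nu x^{\nu+1}$.

The function $\psi$ increases to $\psi(1)=1$ and then decreases. Hence there is an $x_0\in(1/\kappa,1)$ with $\psi(x_0)=\psi(\kappa x_0)=:\psi_0>0$, and $\{\psi\ge\psi_0\}=[x_0,\kappa x_0]$.

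We claim that $M\psi_0\le1$. This is a known inequality of Kantorovich type, and we include its short proof. From $\psi(k_tx_0)\ge\psi_0$ we get

$$
\nu+1-\nu k_tx_0\ \ge\ \psi_0\,(k_tx_0)^{-\nu}.
$$

Averaging and multiplying by $(\bar kx_0)^\nu$ gives $1\ge\psi(\bar kx_0)\ge M\psi_0$. Equality holds if every $k_t\in\{1,\kappa\}$ and $\bar k=1/x_0$.

By (5), $R(v)\le0$ implies $\psi(s/v)\ge1/M\ge\psi_0$. So $s/v\in[x_0,\kappa x_0]$, which proves the bound.

For the example, let $\bar b=\kappa$. Alternate periods of solo auctions with periods of duels against a fixed rival bid, in both cases with threshold distribution function $(z/\bar b)^\nu$. Then $k_t$ alternates between 1 and $\kappa$. Choose the two click factors so that $\bar k=1/x_0$. A bidder with value 1 best responds by bidding $1/k_t$. Then $s=1$, equality holds in (5), and $M\psi_0=1$. Hence $V_0\cap(0,\bar b]=[1/(\kappa x_0),\ 1/x_0]$. ∎

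## 5. Inference for Values

An analyst usually knows neither the bidder's regret nor the exact function $R$. Theorem 4.1 suggests an estimator that needs neither. Find a horizontal chord of the estimated rationalizable set whose endpoints have ratio $\kappa^2$, and report its geometric midpoint.

Formally, let $\widehat R$ be a convex estimate of $R$, such as the regret function computed from a sample of the auctions. The *chord estimate* is

$$
\hat v=\sup\{u>0:\ \widehat R(u/\kappa)>\widehat R(\kappa u)\}.
$$

**Theorem 5.1.** *Suppose the true value $v$ has $R(v)\le\epsilon$, where $\epsilon\ge0$, and that $|\widehat R-R|\le\xi$ at the points $v/\kappa^2$, $v$ and $\kappa^2v$. If*

$$
2(\epsilon+\xi)<\min\{\Gamma(v/\kappa^2,v/\kappa),\ \Gamma(v,\kappa v)\}, \tag{6}
$$

*then the chord estimate has error at most $\kappa$.*

*Remark.* Under Assumption 1, condition (6) holds when $\epsilon=\xi=0$. If $P$ has slope at least $\lambda$ on $[v/\kappa^2,\kappa v]$, it holds whenever

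$$
\epsilon+\xi<\frac{\lambda v^2(\kappa-1)^2}{8\kappa^4}.
$$

So if the slope stays bounded below while regret and sampling error vanish, the guarantee $\kappa$ is reached after finitely many periods.

*Proof.* Apply Theorem 4.1 with $q=\kappa$, first at $v/\kappa^2$ and then at $v$. With (6), this gives

$$
R(v/\kappa^2)\ge\Gamma(v/\kappa^2,v/\kappa)-\epsilon/\kappa>\epsilon+2\xi,
\qquad
R(\kappa^2v)\ge\kappa\big(\Gamma(v,\kappa v)-\epsilon\big)>\epsilon+2\xi .
$$

Hence $\widehat R(v)$ is smaller than both $\widehat R(v/\kappa^2)$ and $\widehat R(\kappa^2v)$. The set defining $\hat v$ therefore contains $v/\kappa$ and does not contain $\kappa v$.

By convexity, the slope of the chord of $\widehat R$ over $[u/\kappa,\kappa u]$ is nondecreasing in $u$. So the set is an initial segment of $(0,\infty)$, and $v/\kappa\le\hat v\le\kappa v$. ∎

The chord estimate uses only time averages. The next theorem shows that nothing else in the data improves its worst case. We let bidders observe their curves $P^t,C^t$ after each period, so that they can compute their own regret.

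**Theorem 5.2.** *Let $\beta$ and $H$ be as in Theorem 4.3, and let $\mathcal A$ be any bidding algorithm. There is an algorithm $\mathcal A^+$ with the following properties.*

1. *In every environment, the total regret of $\mathcal A^+$ is at most that of a run of $\mathcal A$ on a final segment of the periods, plus a constant independent of $T$.*
2. *If both bidders use $\mathcal A^+$ in the market of Theorem 4.3, the bids are the same for all value profiles in $[1,H]^2$. Each bidder's total regret is negative after every complete cycle and is bounded by a constant on every interval of periods.*

*Consequently, for every $T$ and every estimator that sees $D$, all bids and all auction outcomes, there is a value in $\{1,H\}$ at which the error is at least $\sqrt H$ with probability at least $1/2$.*

*Proof.* With value $v$, the algorithm $\mathcal A^+$ repeats the cycle until its total regret first exceeds $L(v+\beta)$. From then on it runs $\mathcal A$.

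While it follows the cycle, its regret against any bid grows by at most $v+\beta$ per period. The regret before the switch is thus at most $(L+1)(v+\beta)$. Regret is subadditive over segments of time, which proves the first property.

Now let both values lie in $[1,H]$. As long as both bidders follow the cycle, any $L$ consecutive periods have negative regret, by Theorem 4.3. Any interval consists of such blocks and fewer than $L$ further periods, so its regret is at most $L(v+\beta)$. By induction, neither bidder ever switches. This proves the second property.

The law of the data is therefore the same at values 1 and $H$. Every estimate satisfies $\hat v\ge\sqrt H$ or $\hat v\le\sqrt H$, and one of these events has probability at least $1/2$. The first is an error of at least $\sqrt H$ at value 1, and the second at value $H$. ∎

Taking $\beta=\kappa$ and $H\to\kappa^2$, we conclude that under Assumption 1 and zero regret the optimal worst-case error is exactly $\kappa$.

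If bidders are also known never to overbid, the optimal error is exactly $\sqrt\kappa$. The lower bound is the case $\beta=1$. For the upper bound, Corollary 4.2 gives $b_{\max}\le v\le\kappa\,b_{\max}$, so the estimate $\sqrt\kappa\,b_{\max}$ suffices.

## 6. Analysis of the Smallest-Regret Prediction

The smallest-regret prediction has two forms. The *additive prediction* minimizes $R(v)$ over $v\ge0$, as in Nisan and Noti [2017a]. The *multiplicative prediction* of NST minimizes $R(v)/U(v)$, where $U(v)=vP^0-C^0$, over values with $U(v)>0$.

We allow the minimum to be negative. If negative regret is instead rounded up to zero, these minimizers remain optimal, tied with the other values that have no regret. Throughout this section the analyst knows $R$ exactly.

**Theorem 6.1.** *Over all play that satisfies Assumption 1 and has no regret at the true value, the supremum of the error of either prediction is $\kappa^2$.*

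*Proof.* Let $v\in V_0$ be the true value. Then $U(v)\ge(v/2)P(v/2)>0$, so $v$ is feasible for both minimizations. Hence either prediction $\hat v$ has $R(\hat v)\le0$. By convexity, all positive values between $\hat v$ and $v$ lie in $V_0$. Corollary 4.2 then bounds the error by $\kappa^2$.

For the lower bound, take the play of Theorem 4.3 with $\beta=\kappa$ and true value $H$. For all $v>1$ we have $R(v)>R(1)$ and $U(v)\ge U(1)>0$. Since $R(1)<0$,

$$
\frac{R(v)}{U(v)}>\frac{R(1)}{U(v)}\ge\frac{R(1)}{U(1)}.
$$

So both predictions are at most 1, and their error is at least $H$. Now let $H\to\kappa^2$. ∎

The play in this proof was designed to be uninformative. Our last result asks only that the bidder learn to bid well in a stationary environment.

**Theorem 6.2.** *For every $K<\kappa$ there are $\epsilon>0$, a rational $\pi\in(0,1)$, and two stationary environments with the following property. Let $\pi T$ be an integer. Suppose a bidder with value 1 faces the first environment for $\pi T$ periods and the second for the remaining periods. Then the play is regular. If his average regret over the first $\pi T$ periods is at most $\epsilon$, both predictions exceed $K$.*

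*Proof.* Choose $\eta\in(0,1/4]$ and $\pi$ so small that $\bar k(1-2\eta)\ge K$, where $\bar k=\pi+(1-\pi)\kappa$. Put $A=(1-\pi)(\kappa-1)$, and fix

$$
0<\zeta<\min\Big\{\frac{\pi\eta}{4},\ \frac{A\pi\eta}{8\kappa^2}\Big\}.
$$

Let $F$ be a distribution function with a bounded positive density on $(0,\infty)$ and mass at least $1-\zeta$ on $[1-2\eta,\,1-\eta]$. Write $G(b)=\int_0^bz\,dF(z)$.

In the first environment, with probability $1/\kappa$ the bidder is in a solo auction with reserve drawn from $F$. Otherwise he is ineligible. In the second, he is in a duel with a rival who bids 1, and $Z$ is drawn from $F$. Let $\epsilon=d\eta/4$.

Measure clicks and payments in units of $d$. The curves $(P^t,C^t)$ are then $(F,G)$ in the first phase and $(\kappa-1+F,\ \kappa G)$ in the second. So $P=A+F$ and $C=\bar kG$, and the play is regular with $\phi(z)=\bar kz$.

In the first phase, the fixed bid 1 earns at least $\eta(1-\zeta)\ge3\eta/4$ per period. The bidder therefore earns at least $\eta/2$ on average. His utility in period $t$ of this phase is at most $F(b^t)$, so

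$$
y:=\frac1T\sum_{t=1}^TF(b^t)\ \ge\ \frac{\pi\eta}{2}.
$$

Also, $G(b)\ge(1-2\eta)(F(b)-\zeta)$ for every $b$. It follows that

$$
P^0=A+y\le\kappa,\qquad C^0\ge(1-2\eta)(y-\zeta)\ge\frac{\pi\eta}{8}.
$$

Now let $0\le v\le\bar k(1-2\eta)$. Its unique best fixed bid is $b=v/\bar k$, which satisfies $F(b)\le\zeta$, $P(b)\ge A$ and $C(b)\le\kappa\zeta$. By the envelope theorem,

$$
R'(v)=F(b)-y<0 .
$$

Where $U(v)>0$, we likewise have

$$
\Big(\frac RU\Big)'(v)=\frac{P^0C(b)-P(b)\,C^0}{U(v)^2}\le\frac{\kappa^2\zeta-A\pi\eta/8}{U(v)^2}<0 .
$$

So no such $v$ minimizes either objective, and both predictions exceed $\bar k(1-2\eta)\ge K$. ∎

*Remark.* Any algorithm whose average regret over the first phase vanishes in probability meets the hypothesis with probability tending to one as $T$ grows. This includes Hedge on a refining grid of bids, algorithms with no swap regret, and exact best response. For all of them, the smallest-regret prediction stays above $K$ times the true value, however long the horizon.
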